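# Stochastic Feedforward Neural Networks: The Cost of Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sigmoid belief network needs $D=2^d(2^s-1)$ trainable parameters to approximate every Markov kernel from $d$ bits to $s$ bits arbitrarily well. We ask how many it needs to produce, in one forward pass, independent outputs for $k$ inputs that may coincide. Dimension counting gives the lower bound $D$, and replication gives the upper bound $kD$. We show that the answer depends on which parameters are trained. If only biases are trained, it is $\Theta(D\log(k+1))$, and exactly $2D$ for two samples. If weights are trained, then $(1+o(1))D$ parameters, fixed ones included, suffice for $k=D^{o(1)}$ samples. With at most $f$ trainable parameters per unit, the answer has order $D\big(\log(2+k/D)+\log(k+1)/\log(f+1)\big)$, except that our bounds differ by a factor $O(\log\log D)$ in a window around $k=D$. All network sizes are independent of the accuracy.

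## 1 Introduction

A forward pass through a stochastic network produces one sample. Many uses of these networks, such as Monte Carlo estimation of the likelihood, require several (Raiko et al., 2015). The usual remedy is to run the network $k$ times, which amounts to using $k$ copies with tied parameters. In this work we examine what happens without tying, when each parameter belongs to one unit and each unit is sampled once.

Merkh and Montúfar (2019) studied universal approximators of the set $\Delta_{d,s}$ of Markov kernels from $\{0,1\}^d$ to $\{0,1\}^s$. They distinguished *trainable* parameters, which depend on the target, from *fixed* parameters, which depend only on the accuracy. They showed that the minimal number of trainable parameters is
$$D=\dim\Delta_{d,s}=2^d(2^s-1),$$
and that these can all be biases. For $P\in\Delta_{d,s}$, consider the product kernel
$$P^{\otimes k}(y_1,\dots,y_k\mid x_1,\dots,x_k)=\prod_{i=1}^kP(y_i\mid x_i).$$
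How many parameters does a network need in order to approximate every $P^{\otimes k}$ arbitrarily well?

These kernels still form a set of dimension $D$, while $k$ separate networks use $kD$ parameters. The question is nontrivial even when there are no inputs, since copying a random output does not give a second sample. We prove the following.

- *If only biases are trainable, then $D\lceil\log_2(k+1)\rceil$ of them are necessary and $D(2\lceil\log_2(k+1)\rceil+4)$ are sufficient.*

- *If weights are trainable and $k=D^{o(1)}$, a network with $(1+o(1))D$ weights and biases in total is sufficient. This is asymptotically optimal even for one sample.*

- *For fixed $\beta>0$, if $k\le D^{1-\beta}$ or $k\ge D\log_2D$, the minimal number of trainable parameters, with at most $f$ per unit, has order*
$$D\left(\log(2+k/D)+\frac{\log(k+1)}{\log(f+1)}\right).$$

Thus weights and biases are equally economical for one sample, but already differ for two.

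Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 give the results and constructions for trainable biases, and Sections 6 and 7 those for trainable weights. All lower bounds are proved in Section 8. Section 9 contains an example and Section 10 lists open problems.

## 2 Overview of Earlier Work

Sigmoid belief networks were introduced by Neal (1992). Universal approximation of distributions was proved by Sutskever and Hinton (2008) and refined by Le Roux and Bengio (2010) and Montúfar and Ay (2011). Markov kernels were treated by Montúfar (2015) and Merkh and Montúfar (2019). Smirnov (2026) obtained exact representations of strictly positive distributions. These works concern a single sample. For $k$ samples we know of no earlier bounds beyond $D$ and $kD$.

The closest results are the *mass production* theorems of circuit complexity. Uhlig (1974, 1992) showed that any Boolean function of $n$ bits can be evaluated on $2^{o(n/\log n)}$ inputs at asymptotically the worst-case cost of one evaluation. Applied to the binary digits of a kernel, this gives networks whose size grows without bound as the error tends to zero.

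Kretschmer (2022) proved an analogue for quantum circuits with real parameters: $2^{o(n/\log n)}$ copies of any $n$-qubit state can be prepared exactly with $O(2^n)$ gates. His proof uses the fact that angles stored in different gates add and cancel. A stochastic unit passes on only one random bit, so this mechanism is unavailable between units. Our lower bounds show that the analogous theorem is false for networks with boundedly many trainable parameters per unit.

We use several known ideas, and prove the versions that we need.

- Batch codes, including the construction by replication and matching in Lemma 13, are due to Ishai et al. (2004). Lemma 7 is a variant of the codes of Dimakis et al. (2014), on graphs of the type introduced by Wenger (1991).
- Storing logarithmically many bits per threshold weight, as in Lemma 8, goes back to Nechiporuk (1964) and Lupanov (1973); see also Maass (1994).
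- Turning a bounded unbiased estimator into a coin is standard in the study of Bernoulli factories (Keane and O'Brien, 1994; Łatuszyński et al., 2011).
- Section 8 passes to most likely hidden states, as in the tropical approach of Cueto et al. (2010).

## 3 Product Kernels and Stochastic Networks

We write $[n]=\{1,\dots,n\}$, $\log=\log_2$ and $\sigma(t)=1/(1+e^{-t})$. A *$p$-coin* is a random bit that equals $1$ with probability $p$. Throughout, $d\ge0$ and $s,k\ge1$.

### Networks

A *network* consists of layers of binary units. Only consecutive layers are connected, and they need not be fully connected. Given the previous layer, the units of a layer are independent, and a unit whose parents have state $z$ is a $\sigma(\langle w,z\rangle+b)$-coin. The *parameters of the unit* are its bias $b$ and its incoming weights $w$. The *size* of the network is its total number of parameters. Each parameter is designated as trainable or fixed.

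A network with $kd$ inputs and $ks$ outputs is *$k$-fold universal* if, for every $\epsilon>0$, its fixed parameters can be set so that the following holds: for every $P\in\Delta_{d,s}$, some setting of the trainable parameters gives a kernel within $\epsilon$ of $P^{\otimes k}$ in every entry.

For $f\in\{1,2,\dots,\infty\}$, let $T_f=T_f(d,s,k)$ be the minimal number of trainable parameters of a $k$-fold universal network with at most $f$ trainable parameters per unit.

### Circuits and Samplers

We describe our constructions as *circuits*. These are acyclic networks, not necessarily layered, whose units may also be threshold gates $\mathbb 1[\langle w,z\rangle+b\ge0]$ with integer parameters. In particular, circuits may contain Boolean gates and *fixed coins*, which are sigmoid units with no parents and a fixed bias. Any fixed kernel can be realized from these without trainable parameters.

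An *$(n,k)$-sampler* is a circuit with the following property. For every table $p\in(0,1)^n$ there is a setting of its trainable parameters under which, given any addresses $x_1,\dots,x_k\in[n]$ in binary, it outputs independent coins with probabilities exactly $p_{x_1},\dots,p_{x_k}$.

**Lemma 1.** *Suppose we have $(n,k)$-samplers for $n=2^d,2^{d+1},\dots,2^{d+s-1}$. Let their sizes sum to $W$, their numbers of units (including inputs) to $U$, and their depths to $L$. Then there is a $k$-fold universal network of size at most $W+2U(L+1)$ with the same trainable weights and biases, grouped into units in the same way.*

*Proof.* By continuity it suffices to treat strictly positive $P$. The $a$-th sampler stores the conditional probabilities of the $a$-th output bit given the input and the preceding output bits. Running the samplers in sequence produces $P^{\otimes k}$.

To make this circuit layered, attach to each unit a chain of at most $L+1$ copying gates, each with one fixed weight and one fixed bias. Then replace every threshold gate by a sigmoid unit with total input $\alpha(\langle w,z\rangle+b+\frac12)$. It disagrees with the gate with probability at most $\sigma(-\alpha/2)$. By a union bound, the error tends to zero as $\alpha\to\infty$, uniformly in $P$. The fixed parameters depend only on $\alpha$. ∎

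The table lengths in Lemma 1 sum to $D$. The next lemma splits each table entry into a discrete part and a small probability.

**Lemma 2.** *For $p\in(0,1)$ and an integer $b\ge1$, there are $e\in\{0,1\}$, $r\in2^{-b}\mathbb Z\cap[0,\frac12)$ and $0<u<2^{1-b}$ such that $e\oplus(\xi\vee\xi')$ is a $p$-coin whenever $\xi$ is an $r$-coin and $\xi'$ is an independent $u$-coin.*

*Proof.* Let $e=\mathbb 1[p>\frac12]$ and $p'=\min\{p,1-p\}$. Take the largest multiple $r$ of $2^{-b}$ strictly below $p'$, and put $u=(p'-r)/(1-r)$. ∎

The pair $(e,r)$ is described by $b$ bits, which we call the *digits* of $p$. We call $u$ the *remainder*. Given the digits, one obtains $\xi$ by comparing $r$ with a number made of $b$ fair coins.

## 4 Results for Trainable Biases

**Theorem 3.** *For all $d,s,k$,*
$$D\lceil\log(k+1)\rceil\ \le\ T_1\ \le\ D\min\{k,\ 2\lceil\log(k+1)\rceil+4\}.$$
*The upper bound holds with all trainable parameters being biases.*

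For $k=2$ both sides equal $2D$. Two separate networks are then optimal, however many fixed units are available. For large $k$, each degree of freedom costs only logarithmically many biases.

## 5 Proofs for Trainable Biases

We first propose the set of positions that will show a $1$. We then accept the proposal with a probability assembled from a few powers of one number.

**Lemma 4.** *Let $m\ge1$ and $B\ge2$ be integers. There is a circuit without trainable parameters that does the following for every $0<u<1/(4m)$, where $z=2mu/(1-u)\in(0,1)$. It receives one $(1-u)^m$-coin and, for each $0\le l<\lceil\log_B(m+1)\rceil$, a group of $B-1$ coins of probability $z^{B^l}$, all independent. It outputs $m$ independent $u$-coins.*

*Proof.* Draw $S\subseteq[m]$, giving each nonempty set probability $(2m)^{-|S|}$ and the empty set the remaining mass. This is possible because $(1+\frac1{2m})^m-1<1$.

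Write $|S|=\sum_lj_lB^l$ in base $B$. Output the indicator vector of $S$ if the $(1-u)^m$-coin and the first $j_l$ coins of each group $l$ all show $1$. Otherwise output zero. A nonempty set $S$ is output with probability
$$(2m)^{-|S|}z^{|S|}(1-u)^m=u^{|S|}(1-u)^{m-|S|}.$$
The probability of the empty set is then also correct. ∎

*Proof of Theorem 3.* The lower bound is part of Theorem 14 below. For the upper bound, let each table entry generate $k$ independent coins, and answer the $i$-th request with the $i$-th coin of the entry it addresses. This can be done directly with $k$ trainable biases per entry.

Alternatively, apply Lemma 2 with $b=\lceil\log k\rceil+3$, and store each digit in the bias of a gate without parents. The remainder is below $1/(4k)$. Lemma 4 with $m=k$ and $B=2$ produces $k$ remainder coins from $\lceil\log(k+1)\rceil+1$ further trainable biases. Lemma 1 completes the proof. ∎

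## 6 Results for Trainable Weights

### Total Size

The following theorem counts all parameters, trainable and fixed.

**Theorem 5.** *There are absolute constants $c_0,C_0>0$ such that, for $D\ge4$ and $k\le D^{c_0}$, there is a $k$-fold universal network of size at most*
$$D\left(1+C_0\,\frac{\log k+\log\log D}{\log D}\right).$$

Every $k$-fold universal network has at least $D$ parameters. Hence the minimal size is $(1+o(1))D$ for $k=D^{o(1)}$, and $\Theta(D)$ for $k\le D^{c_0}$.

### Trainable Parameters

To cover all $k$ and $f$, define
$$\Phi(n)=\log\Big(2+\frac kn\Big)+\frac{\log(k+1)}{\log(f+1)},\qquad \Psi(n)=\log\Big(2+\frac{\log k}{\log(2+n/k)}\Big).$$
Quotients with denominator $\log(f+1)$ are read as zero when $f=\infty$.

**Theorem 6.** *There is an absolute constant $C_1$ such that, for all $d,s,k,f$,*
$$\tfrac14D\,\Phi(D)\ \le\ T_f\ \le\ C_1D\big(\Phi(D)+\Psi(D)\big).$$

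Note that $\Phi\ge1$. If $k\le D^{1-\beta}$, then $\Psi(D)\le\log(2+1/\beta)$. If $k\ge D\log D$, then $\log k\le2k/D$, so $\Psi(D)\le2\Phi(D)$. In both ranges $T_f$ has order $D\Phi(D)$. Between them, $\Psi(D)=O(\log\log D)$.

## 7 Proofs for Trainable Weights

The proof of Theorem 5 has three steps. We construct a memory for the digits, then a layer whose units add stored log-odds, and finally a procedure that converts the outputs of this layer into independent remainder coins. Theorem 6 follows by applying the resulting sampler to blocks of the table.

### 7.1 Notation

In Sections 7.2–7.5 we fix $n\ge2$ and $k$, and put
$$\lambda=\max\{2,k,\lceil\log n\rceil\}.$$
All constants implicit in Section 7 are absolute. We call a circuit *small* if it has $n^{3/4}\lambda^{O(1)}$ units and depth $\lambda^{O(1)}$. It may have many more weights than units.

A polynomial-time computation on $\lambda^{O(1)}$ bits takes $\lambda^{O(1)}$ Boolean gates. Selecting one of $N$ bits by its index takes $O(N\log N)$ gates and depth $O(\log N)$. Primes in the indicated ranges exist by Bertrand's postulate.

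### 7.2 Repair Sets

Let $q\ge K$ be a prime, and let $X$ be a disjoint union of copies of $\mathbb F_q^3$. Any finite set can be identified with such an $X$ after adding fewer than $q^3$ elements. Let $\mathcal L$ be the set of affine lines in these copies having one of the $K$ directions $(1,a,a^2)$, $a=0,\dots,K-1$. Put
$$X^+=X\sqcup\mathcal L,\qquad\text{so that}\qquad |X^+|=(1+K/q)|X|.$$
A *repair set* of $x\in X$ is a subset of $X^+$ of the form $(\ell\setminus\{x\})\cup\{\ell\}$, where $x\in\ell\in\mathcal L$. It has $q$ elements. If each line stores the sum of the values at its points, the value at $x$ can be recovered from any repair set of $x$.

**Lemma 7.** *Let $x_1,\dots,x_m\in X$, with repetitions allowed, and let $F\subseteq X^+$ satisfy $m+|F|\le K$. Then $x_1,\dots,x_m$ have pairwise disjoint repair sets avoiding $F$. These can be found in time polynomial in $q$ and $\log|X|$.*

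*Proof.* Choose them greedily. The $K$ repair sets of $x_i$ are pairwise disjoint, so each element of $F$ excludes at most one of them.

A previously chosen set, belonging to a line $\ell$, also excludes at most one. If $x_i\in\ell$, only the set belonging to $\ell$ is excluded. If $x_i\notin\ell$, two lines of $\mathcal L$ through $x_i$ that meet $\ell$ would give, together with $\ell$, three distinct coplanar directions. The Vandermonde determinant rules this out. Thus at most $m-1+|F|<K$ choices are excluded. ∎

### 7.3 Storing the Digits

**Lemma 8.** *There is a small deterministic circuit of size $O(n/\log n)+\sqrt n\,\lambda^{O(1)}$ that can store any table of $n$ bits in its trainable weights and return the entries at any $k$ addresses.*

*Proof.* We first treat one request to a table of $N\ge2$ bits. Let $a=\lceil\frac12\log N\rceil$, $L=2^a$ and $C=\lceil N/(aL)\rceil$. Arrange the table into $a$-bit words $G(i,c)$, with $i\in[L]$ and $c\in[C]$.

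For each $c$ there are injective maps $\alpha_c,\alpha'_c:[L]\to\mathbb Z_{2L}$ with $\alpha_c(i)+\alpha'_c(i)=G(i,c)$. Indeed, when the values are chosen in order, at most $2(i-1)<2L$ choices of $\alpha_c(i)$ are forbidden.

For $z\in\mathbb Z_{2L}$, let $w_{z,c}=\alpha_c^{-1}(z)$, or $0$ if $z$ has no preimage. Given the indicator vector $h$ of $c$ and the binary representation of $i$, two threshold gates test whether $\sum_{c'}w_{z,c'}h_{c'}=i$. This holds exactly for $z=\alpha_c(i)$. Do the same for $\alpha'_c$, add the two results, and select the requested bit. We have used $8L$ gates with $C+O(a)$ parameters each, and $O(\sqrt N\log N)$ Boolean gates. The size is $O(N/\log N)$ and the depth is polylogarithmic in $N$.

For $k$ requests, take a prime $q\in[\lambda,2\lambda]$ and $X=\mathbb F_q^3$ with $k$ directions. Divide the table, with padding, into pieces of length $N=\max\{\lceil n/q^3\rceil,\lceil\sqrt n\rceil\}$ indexed by $X$. For each line, add a piece equal to the sum modulo two of the pieces on that line. Store each of these at most $2q^3$ pieces as above.

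By Lemma 7, the requested pieces have disjoint repair sets. Answer each request by reading the appropriate position in every piece of its repair set and summing modulo two. Each piece is read at most once, and the routing takes $\lambda^{O(1)}$ gates. Since $\log N\ge\frac12\log n$, the bounds follow. ∎

### 7.4 A Layer That Adds Log-Odds

**Lemma 9.** *Let $C=\lceil n^{1/4}\rceil$, $R\le n^{3/4}\lambda^{O(1)}$ and $K\le\lambda^{O(1)}$. There is a small circuit of size*
$$(1+1/\lambda)RC+n^{3/4}\lambda^{O(1)}$$
*that can store any real $R\times C$ matrix $(w_{g,c})$ and do the following. Given a list of at most $K$ cells $(g_i,c_i)$, with repetitions allowed, it returns independently, for each listed row $g$, one coin of probability*
$$\sigma\Big(\sum_{i:\,g_i=g}w_{g,c_i}\Big).$$

*Proof.* Take a prime $q'\in[K^2\lambda,2K^2\lambda]$. Pad the matrix with zero columns so that its column set $Y$ is as in Section 7.2, with prime $q'$ and $K^2$ directions. Then $|Y^+|\le(1+1/\lambda)C+\lambda^{O(1)}$. For points $c$ and lines $\ell$ of $Y$, set
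$$\tilde w_{g,c}=-w_{g,c},\qquad \tilde w_{g,\ell}=\sum_{c\in\ell}w_{g,c}.$$
The sum of $\tilde w_{g,\cdot}$ over any repair set of $c$ equals $w_{g,c}$.

Choose a prime $H\le n^{3/8}\lambda^{O(1)}$ with $H\ge|Y^+|$ and $H^2\ge R$. Label the elements of $Y^+$ by distinct elements of $\mathbb F_H$, and the rows $g$ by distinct affine functions $A_g:\mathbb F_H\to\mathbb F_H$. Introduce a Boolean *selector* for each pair in $Y^+\times\mathbb F_H$.

Row $g$ is represented by one sigmoid unit with bias zero. For every $c\in Y^+$, this unit receives the selector $(c,A_g(c))$ with trainable weight $\tilde w_{g,c}$. Two distinct rows share at most one selector.

Given the list, let $F\subseteq Y^+$ consist of the columns in which two distinct listed rows share a selector. Since $K+|F|\le K+\binom K2\le K^2$, Lemma 7 gives disjoint repair sets $E_i$ of the $c_i$ that avoid $F$. Switch on exactly the selectors $(c,A_{g_i}(c))$ with $c\in E_i$. A listed row then receives no selector that was switched on for a different row. Its total input is
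$$\sum_{i:\,g_i=g}\ \sum_{c\in E_i}\tilde w_{g,c}=\sum_{i:\,g_i=g}w_{g,c_i}.$$

There are $R|Y^+|$ trainable weights. Each of the $n^{5/8}\lambda^{O(1)}$ selectors compares its label with a list of $\lambda^{O(1)}$ labels. Reading out the listed rows takes $R\lambda^{O(1)}$ gates. ∎

### 7.5 Independent Coins

A unit that adds the log-odds of $v_1,\dots,v_m$ fires with probability
$$\frac{\prod_iv_i}{\prod_iv_i+\prod_i(1-v_i)}.\tag{1}$$
The numerator is the product that independence requires. We cancel the denominator with an unbiased estimate of it, obtained from other units.

**Lemma 10.** *Let $q\in[2k\lambda,4k\lambda]$ be prime. There is a small circuit of size $n+O(n/\lambda)+n^{3/4}\lambda^{O(1)}$ that acts as an $(n,k)$-sampler for all tables with entries in $(0,1/(64kq^2)]$.*

*Proof.* Put $\pi=1/(2k)$ and $\delta=\pi/(8q)$.

*Storage.* Arrange the table as a matrix $(u_{g,c})$ with $C=\lceil n^{1/4}\rceil$ columns. Pad it with entries in the allowed range so that its row set $X$ is as in Section 7.2, with prime $q$ and $2k$ directions. For points $g$ and lines $\ell$ of $X$, define
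$$v_{g,c}=u_{g,c}/\delta\le\frac1{4q},\qquad v_{\ell,c}=2\sum_{g\in\ell}v_{g,c}\le\frac12.$$
Store the log-odds $\sigma^{-1}(v_{g,c})$, for all $g\in X^+$, using Lemma 9 with $K=k(q+1)$. Since $|X^+|\le(1+1/\lambda)(\lceil n/C\rceil+q^3)$, this is within the claimed size.

*Reading.* Let the requests be $(g_i,c_i)$ for $i\in[k]$, with corresponding entries $u_i=\delta v_i$. By Lemma 7, the rows $g_i$ have disjoint repair sets $E_i$, belonging to lines $\ell_i$, that avoid $F=\{g_1,\dots,g_k\}$.

Draw $S\subseteq[k]$ by including each index independently with probability $\pi$. Submit the following cells:

- $(g_i,c_i)$ for every $i\in S$;
- $(g,c_i)$ for every $i\in[k]$ and $g\in E_i$.

Let $\xi_g$ be the coin returned for row $g$. Every row $g\in E_i$ is listed exactly once, so it returns a $v_{g,c_i}$-coin. Set
$$V_i=\tfrac12\xi_{\ell_i}-\sum_{g\in\ell_i\setminus\{g_i\}}\xi_g.$$
Given $S$, the variables $V_i$ and the coins of the listed rows in $F$ are mutually independent, and $V_i$ has mean $v_i$. Moreover $1-q\le V_i\le\frac12$, so
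$$|V_i|\le1-V_i\le q.\tag{2}$$

*Correction.* Treat each row $g\in F$ separately. Let $I=\{i:g_i=g\}$ and $J=S\cap I$. If $J=\emptyset$, output zeros in the positions $I$. Otherwise compute
$$Z=\frac{\delta^{|J|}}{\pi^{|J|}(1-\pi)^{|I\setminus J|}}\Big(\prod_{i\in J}V_i+\prod_{i\in J}(1-V_i)\Big)\prod_{i\in I\setminus J}(1-\delta V_i).$$
By (2), $Z\ge0$. Using also $(1-\pi)^k\ge\frac12$ and $|J|\ge1$, we get
$$Z\le2(8q)^{-|J|}\cdot2q^{|J|}\cdot(1+\delta q)^k\le\tfrac12e^{1/16}<1.$$
Toss a $Z$-coin with fresh randomness. If both it and $\xi_g$ show $1$, output the indicator vector of $J$ in the positions $I$. Otherwise output zeros there.

*Distribution.* A nonempty $J\subseteq I$ is proposed with probability $\pi^{|J|}(1-\pi)^{|I\setminus J|}$. Given this proposal, $\xi_g$ shows $1$ with probability (1), with the products taken over $J$. Since $Z$ is affine in each $V_i$, its mean is obtained by substituting $v_i$ for $V_i$. Multiplying these three quantities, we find that $J$ is output with probability
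$$\prod_{i\in J}\delta v_i\prod_{i\in I\setminus J}(1-\delta v_i)=\prod_{i\in J}u_i\prod_{i\in I\setminus J}(1-u_i).$$
The probability of the empty set is then also correct.

For different rows of $F$, the sets $S\cap I$ are independent. Given $S$, these rows use disjoint collections of independent coins, and the law of each collection depends only on its own set $S\cap I$. Hence all $k$ outputs are independent.

*Cost of the correction.* All values of $Z$ have the common denominator $A=(16q)^k(2k-1)^k(32kq)^k$, which has $\lambda^{O(1)}$ bits. A uniform integer in $\{0,\dots,A-1\}$ can be generated with $O(\log A)$ fixed coins. To do so, draw its bits starting from the most significant. Each bit has one of two fixed conditional probabilities, according to whether the preceding bits agree with those of $A-1$. Comparing this integer with $AZ$ gives the $Z$-coin. The correction therefore takes $\lambda^{O(1)}$ gates and fixed coins. ∎

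**Proposition 11.** *There is a small $(n,k)$-sampler of size*
$$n+O\Big(\frac{n\log\lambda}{\log n}\Big)+n^{3/4}\lambda^{O(1)}.$$

*Proof.* With $q$ as in Lemma 10, apply Lemma 2 with $b=1+\lceil\log(64kq^2)\rceil=O(\log\lambda)$. Retrieve the digits with $b$ circuits from Lemma 8, and generate the remainder coins by Lemma 10. ∎

*Proof of Theorem 5.* Apply Lemma 1 to the samplers of Proposition 11, padding a table of length one to length two if necessary. Let $\Lambda=k\log D$. Together the samplers have $D^{3/4}\Lambda^{O(1)}$ units and depth $\Lambda^{O(1)}$. The table lengths grow geometrically, so $\sum n/\log n=O(D/\log D)$. The network therefore has size at most
$$D+O\Big(\frac{D\log\Lambda}{\log D}\Big)+D^{3/4}\Lambda^{O(1)}.$$
If $k\le D^{c_0}$ with $c_0$ small enough, the last term is $O(D/\log D)$. ∎

### 7.6 Larger Numbers of Samples

From here on we count only trainable parameters, so routing and other fixed computations are free.

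**Lemma 12.** *For integers $M,m\ge1$, there is a circuit that can store any $p\in(0,1)^M$ and, given one address $x$, return $m$ independent $p_x$-coins. It has*
$$O\Big(M+M\frac{\log(m+1)}{\log(M+1)}\Big)$$
*trainable parameters, at most $M$ per unit.*

*Proof.* By Proposition 11 and Lemma 8, there are constants $c_1>0$ and $M_0$ such that the following holds for $M\ge M_0$. We have $B:=\lfloor M^{c_1}\rfloor\ge2$, there is an $(M,B)$-sampler of size $O(M)$, and there is a circuit of size $O(M/\log M)$ answering one request to a table of $M$ bits. Both circuits have at most $M$ units, and hence at most $M$ parameters per unit.

Apply Lemma 2 with $b=\lceil\log m\rceil+3$, and store the digits in $b$ bit tables. Lemma 4 requires coins of $1+\lceil\log_B(m+1)\rceil$ different probabilities, and at most $B$ coins of each. Supply each kind by its own $(M,B)$-sampler, with all addresses equal to $x$.

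For $M<M_0$, use the construction of Section 5. ∎

**Lemma 13.** *Let $h\ge1$ be real and $n,m\ge1$ be integers. There is a circuit that can store any $p\in(0,1)^n$ and, given at most $h$ distinct addresses, return $m$ coins for each, all independent. It has at most $f$ trainable parameters per unit, and in total at most*
$$O(n)\cdot\Big(1+\frac{\log(m+1)}{\log(f+1)}+\frac{\log(m+1)}{\log(2+n/h)}\Big).\tag{3}$$

*Proof.* Let $M=\max\{1,\min\{f,\lfloor\sqrt{n/(50h)}\rfloor\}\}$. We claim that there is a list of at most $3\lceil n/M\rceil$ subsets of $[n]$, called blocks, each of size at most $M$, such that any set of at most $h$ addresses can be matched to distinct blocks containing them.

For $M=1$, take the singletons. Otherwise $50hM^2\le n$. Round $n$ up to a multiple $n'$ of $M$, and take three independent uniformly random partitions of $[n']$ into labeled blocks of size $M$. If Hall's condition fails, then for some $j\le h$ there are $j$ addresses all of whose blocks belong to a family of $j$ blocks. The probability of this is at most
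$$\sum_{1\le j\le h}\binom{n'}j\binom{3n'/M}j\Big(\frac{jM}{n'}\Big)^{3j}\le\sum_{1\le j\le h}\Big(\frac{3e^2jM^2}{n'}\Big)^j<\sum_{j\ge1}2^{-j}=1.$$
This proves the claim.

Store each block by Lemma 12 and route the requests according to a matching. The bound follows because $\log(M+1)=\Omega(\min\{\log(f+1),\log(2+n/h)\})$. ∎

*Proof of Theorem 6.* For the upper bound, we construct an $(n,k)$-sampler by grouping addresses according to how often they are requested. Let $\rho=2+n/k+k/n$ and $m_l=\rho^{2^{l+1}}$ for $l\ge0$. Each group is served by its own circuit from Lemma 13.

Group $0$ consists of the addresses requested between $1$ and $m_0$ times. Take $h=k$ and $m=\lfloor\min\{m_0,k\}\rfloor$. Since $\rho\le(2+n/k)(2+k/n)$, the cost (3) is $O(n\Phi(n))$.

For $l\ge1$ with $m_{l-1}<k$, group $l$ consists of the addresses whose number of requests lies in $(m_{l-1},m_l]$. Take $h=k/m_{l-1}$ and $m=\lfloor m_l\rfloor$. Then
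$$n/h\ge m_{l-1}/\rho\ge m_{l-1}^{1/2}=m_l^{1/4},$$
so the last term in (3) is bounded. There are $O(\Psi(n))$ such groups. Their values $\log m_l$ double at each step and are below $2\log k$, so they sum to $O(\log k)$.

The sampler thus has $O(n(\Phi(n)+\Psi(n)))$ trainable parameters. The table lengths $n=2^{d+s-1-a}$, $0\le a<s$, in Lemma 1 satisfy $D/2^{a+1}\le n\le D/2^a$. Hence $\Phi(n)\le\Phi(D)+a+1$ and $\Psi(n)\le\Psi(D)+\log(a+2)$. Summing over $a$ gives the upper bound.

The lower bound follows from Theorem 14 below, using $\binom{D+k}k\ge(1+k/D)^D$ and
$$\Phi(D)\le1+\log(1+k/D)+2\,\frac{\log(k+1)}{\log(2f+1)}.\qquad∎$$

### 7.7 Discussion of the Proofs

The stored matrix carries two different codes. The additional columns are sums of log-odds. They allow a unit to use an entry several times, although each weight is multiplied only by $0$ or $1$. The additional rows are sums of probabilities. They allow other units to estimate that entry. The factor two in the definition of $v_{\ell,c}$ gives (2), which makes the estimate of the denominator in (1) nonnegative for every outcome.

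The first code needs many trainable weights at one unit. The next section shows that this cannot be avoided.

## 8 Lower Bounds for Biases and Weights

**Theorem 14.** *A $k$-fold universal network with $t$ trainable parameters, at most $f$ per unit, satisfies*
$$t\ \ge\ \max\left\{D,\ \ \log\binom{D+k}{k},\ \ D\,\frac{\log(k+1)}{\log(2f+1)}\right\}.$$
*If $f=1$, then $t\ge D\lceil\log(k+1)\rceil$. These bounds also hold when skip connections are allowed.*

We use targets whose entries have very different orders of magnitude. The first step converts approximation into linear constraints and eliminates the fixed parameters, which may diverge as the accuracy improves.

In this section, constants may depend on the network and on a sequence of settings of its fixed parameters, chosen below. They do not depend on the target. Let
$$\mathcal J=\{j\in\mathbb Z_{\ge0}^D:\ j_1+\dots+j_D\le k\}.$$
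If unit $v$ has $t_v$ trainable parameters, we write $\eta_v\in\mathbb R^{t_v}$ for the corresponding block of a vector $\eta\in\mathbb R^t$.

**Lemma 15.** *For a $k$-fold universal network there is a constant $\kappa$ with the following property. For every $\tau\in[\ln(2D),\infty)^D$, there are $\eta\in\mathbb R^t$ and vectors $\phi^j\in\{-1,0,1\}^t$, $j\in\mathcal J$, such that*

1. *$|\langle\phi^j,\eta\rangle-\langle j,\tau\rangle|\le\kappa$;*
2. *$|\langle\phi^j_v,\eta_v\rangle|\le\kappa(\langle j,\tau\rangle+1)$ for every unit $v$;*
3. *if $\phi^j_v$ and $\phi^{j'}_v$ have the same support, they are equal.*

*Proof.* Number the $D$ pairs $(x,y)$ with $y\ne0$. Let $P_\tau\in\Delta_{d,s}$ have entry $e^{-\tau_i}$ at the $i$-th pair. Then $P_\tau(0\mid x)\ge\frac12$ for all $x$. For each $j\in\mathcal J$, fix an input and output of the network in which pair $i$ occurs $j_i$ times and the remaining pairs are $(0,0)$. We call this *entry $j$*. At this entry,
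$$-\ln P_\tau^{\otimes k}=\langle j,\tau\rangle+O(1).$$

In a joint state $\omega$ of the network, the total input of a non-input unit $v$ is
$$U_v(\omega)=\langle\theta_v,h_v(\omega)\rangle+\gamma_v(\omega).$$
Here $\theta$ is the vector of trainable parameters, $h_v(\omega)\in\{0,1\}^{t_v}$, and $\gamma_v(\omega)$ is the contribution of the fixed parameters. Choose a sequence of settings of the fixed parameters for which $\epsilon\to0$. Passing to a subsequence, we may assume that each of the finitely many numbers $|\gamma_v(\omega)-\gamma_v(\omega')|$ either stays below a constant $\kappa_0$ or tends to infinity.

Define the *cost* of $v$ in $\omega$ to be $\max\{0,(1-2\omega_v)U_v(\omega)\}$. It is within $\ln2$ of $-\ln\Pr(\omega_v\mid\text{parents})$. Call $v$ *charged* if its cost exceeds $\kappa_0$.

Given all parameters, let $\omega^j$ be a most likely joint state compatible with entry $j$. The probability of the entry is a sum of boundedly many terms, the largest of which comes from $\omega^j$. Its negative natural logarithm is therefore the sum of the charged costs in $\omega^j$, up to $O(1)$. The *record* of the parameter setting is the list of all states $\omega^j$ with their sets of charged units. The number of possible records is a constant $A$.

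Now fix $\tau$ and consider the targets $P_{a\tau}$ for $a=1,\dots,A+1$. Far enough along the sequence, there are trainable parameters $\theta^{(a)}$ approximating every entry of $P_{a\tau}^{\otimes k}$ within a factor of two. For these parameters,
$$\text{sum of the charged costs in }\omega^j=a\langle j,\tau\rangle+O(1).\tag{4}$$
In particular, all these costs are at most a number $\Gamma$ that depends on $\tau$ but not on the position in the sequence. Go far enough that, in addition, all the divergent numbers $|\gamma_v(\omega)-\gamma_v(\omega')|$ exceed $2\Gamma$.

Two values $a>a'$ give the same record. Put
$$\eta=\frac{\theta^{(a)}-\theta^{(a')}}{a-a'},\qquad
\phi^j_v=\begin{cases}(1-2\omega^j_v)\,h_v(\omega^j)&\text{if $v$ is charged in $\omega^j$,}\\0&\text{otherwise.}\end{cases}$$
For a charged unit, $(a-a')\langle\phi^j_v,\eta_v\rangle$ is the difference of its two costs, because the fixed contributions cancel. Subtracting the two instances of (4) proves property 1. Each cost is nonnegative and bounded by the sum in (4), which proves property 2.

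For property 3, suppose that $\phi^j_v$ and $\phi^{j'}_v$ have the same nonempty support. Then $h_v(\omega^j)=h_v(\omega^{j'})$, and $v$ is charged in both states. Under $\theta^{(a)}$, its two total inputs have absolute values in $(\kappa_0,\Gamma]$ and differ by $\gamma_v(\omega^j)-\gamma_v(\omega^{j'})$. This difference is at most $2\Gamma$ in absolute value, and hence at most $\kappa_0$. So the two inputs have the same sign. For a charged unit this sign is $1-2\omega_v$, and therefore $\phi^j_v=\phi^{j'}_v$. ∎

*Proof of Theorem 14.* Apply Lemma 15 with $\tau_i=L^i$, where $L$ is large. The implied constants below do not depend on $L$.

For distinct $j\in\mathcal J$, the numbers $\langle j,\tau\rangle$ differ by at least $L/2$. By property 1 the vectors $\phi^j$ are distinct, and by property 3 so are their supports. Thus
$$2^t\ge|\mathcal J|=\binom{D+k}k.$$

For $i\in[D]$ and $0\le a\le k$, write $\phi^{i,a}$ for $\phi^j$ when $j$ has $i$-th coordinate $a$ and all other coordinates zero. Let
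$$\mathcal V_{v,i}=\operatorname{span}\{\phi^{i',a}_v:\ i'\le i,\ 0\le a\le k\},\qquad\mathcal V_{v,0}=\{0\}.$$
Call $v$ *new at $i$* if $\mathcal V_{v,i}\ne\mathcal V_{v,i-1}$. A unit $v$ is new at no more than $t_v$ indices.

Suppose that $v$ is not new at $i$. Then $\phi^{i,a}_v$ is a linear combination of linearly independent blocks $\phi^{i',a'}_v$ with $i'<i$. By Cramer's rule, the coefficients are bounded in terms of $t$. Property 2 gives $\langle\phi^{i,a}_v,\eta_v\rangle=O(L^{i-1})$.

Let $\psi^{i,a}$ be obtained from $\phi^{i,a}$ by setting to zero the blocks of all units that are not new at $i$. By property 1,
$$\langle\psi^{i,a},\eta\rangle=aL^i+O(L^{i-1}).\tag{5}$$
For large $L$, the vectors $\psi^{i,0},\dots,\psi^{i,k}$ are therefore distinct. In particular, some unit is new at each $i$, which gives $t\ge D$.

If $f=1$, each unit is new at most once. By property 3, the $k+1$ vectors $\psi^{i,a}$ have distinct supports within the set of units new at $i$. This set thus has at least $\lceil\log(k+1)\rceil$ elements. Summing over $i$ gives $t\ge D\lceil\log(k+1)\rceil$.

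For general finite $f$, consider the sums $\sum_{i=1}^D\psi^{i,a_i}$ with $a_i\in\{0,\dots,k\}$. They are pairwise distinct: by (5), the largest index at which two choices differ dominates the difference of their inner products with $\eta$. Each coordinate of such a sum is an integer in $[-f,f]$, because its unit is new at most $f$ times. Hence $(k+1)^D\le(2f+1)^t$.

The argument does not use the arrangement of the units into layers. ∎

## 9 A Worked Example

We illustrate the cancellation in Lemma 10 for two requests to one entry $v=1/10$. For simplicity we use lines with only two points.

Suppose that the entry lies on two lines whose other entries are $1/20$ and $1/10$. The rows of these lines store the probabilities $3/10$ and $2/5$. Reading these four rows gives independent variables $V,V'\in\{-1,-\frac12,0,\frac12\}$, each with mean $1/10$. The quantity
$$Z=\tfrac15\big(VV'+(1-V)(1-V')\big)$$
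always lies in $[0,1]$, and its mean is $82/500$.

Meanwhile, the unit holding the entry adds its log-odds twice and fires with probability $\sigma(-2\ln9)=1/82$. This unit and a $Z$-coin both show $1$ with probability $1/500=v^2/5$. We have obtained a known multiple of $v^2$ while sampling every unit once. In Lemma 10, such known factors are compensated by the proposal probabilities.

## 10 Conclusion

For a single sample, the dimension $D$ gives the exact number of trainable parameters. For several samples, it also matters how those parameters are grouped into units. With one per unit, a factor of order $\log k$ is necessary and sufficient. With many per unit, $D^{o(1)}$ samples cost asymptotically as much as one, and $D^{1-\beta}$ samples require only a constant factor more trainable parameters. For $k\ge D^{1+\beta}$, a factor of order $\log k$ is necessary in every architecture.

### Open Problems

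- For $k=D$, we show only that $T_\infty$ lies between $\Omega(D)$ and $O(D\log\log D)$. What is its order?
- Theorem 3 leaves an asymptotic factor of two as $k\to\infty$. What is the correct constant?
- Does total size $O(D)$ suffice for all $k\le D^{1-\beta}$? We proved this for $k\le D^{c_0}$, and bounded only the trainable parameters in the larger range.
- For strictly positive $P$, can networks of the size in Theorem 5 represent $P^{\otimes k}$ exactly with finite weights?
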